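# ON THE RATE OF NORMAL APPROXIMATION IN QUANTILE SENSITIVITY ESTIMATION BY MONTE CARLO SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We strengthen the central limit theorem of Peng et al. (2017) for non-batched quantile sensitivity estimators to a Berry–Esseen bound. The bound covers nondegenerate estimators built from unbiased distribution sensitivity estimators, and it remains valid when the variance is estimated from the same replications. For smooth output distributions, third moments give the conditional Monte Carlo estimator the optimal error $O(n^{-1/2})$. For the generalized likelihood ratio estimator, $p>2$ moments give $O(n^{-1/2+1/p})$, and this exponent is best possible. Under third moments and a nonzero-slope condition, we find a necessary and sufficient condition for the latter estimator to attain $O(n^{-1/2})$.

## 1 INTRODUCTION

Service guarantees and capital requirements are often expressed as quantiles. To control a quantile, one needs its derivative with respect to the model parameters, and this derivative usually has to be estimated by simulation. The estimate is reported with a confidence interval, whose reliability depends on the accuracy of a normal approximation.

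Hong (2009) proposed a batched quantile sensitivity estimator. Estimators that avoid batching include the conditional Monte Carlo (CMC) estimator of Fu et al. (2009), the kernel estimator of Liu and Hong (2009), and the generalized likelihood ratio (GLR) estimator of Lei et al. (2018). Peng et al. (2017) used empirical processes to prove strong consistency and a central limit theorem (CLT) for non-batched estimators. Glynn et al. (2020) placed this CLT in a general theory of estimated functions at estimated points, and Glynn et al. (2021) extended it to distortion risk measures.

These results identify the limit law. To our knowledge, no bound is available on the distance to that law or on the coverage error of the resulting intervals. Linearization is too crude for this purpose, because for GLR the remainder is typically of order $n^{-1/4}$ on the scale of the CLT. In addition, the intervals suggested by Peng et al. (2017) need separate estimators of second derivatives of the distribution function.

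In this work, we prove a single Berry–Esseen bound for CMC and GLR. It holds both for the standardized estimator and for a Studentized version that needs no additional derivative estimators. Under a nondegeneracy condition, the bound yields the CLT from continuity in probability at one point, without Lipschitz, indicator or entropy assumptions. We also prove a lower bound for GLR. It shows that the rate depends on the second moment of the weights near the quantile, so that no finite moment condition by itself guarantees the classical rate. Kernel estimators with shrinking bandwidth are not covered.

Several of our tools are borrowed. Conditioning on order statistics is classical for trimmed means and L-statistics; see Stigler (1973) and Bjerve (1977). Truncating Studentized statistics at level $\sqrt n$ is standard; see Bentkus and Götze (1996). Finite-difference variance estimators for the quantile itself are studied by Hall and Sheather (1988) and Chu and Nakayama (2012). We control the nonlinear terms with an inequality of Chen and Shao (2007).

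Section 2 describes the estimators and states the results, and Section 3 proves them. Section 4 gives examples, including those that establish sharpness. Section 5 concludes.

## 2 QUANTILE SENSITIVITY ESTIMATION

Let $Z=h(X;\theta)$ have a continuous distribution function $F(\cdot;\theta)$, with density $f$ near its $\alpha$-quantile $q$. We fix $\alpha\in(0,1)$ and $\theta$, and omit $\theta$ from the notation. With $f_0\doteq f(q)$, the quantile sensitivity is
$$D\doteq-\partial_\theta F(q)/f_0 .$$

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $Z_i=h(X_i)$. Put $k=\lceil\alpha n\rceil$, and let $\widehat q$ be the $k$th smallest $Z_i$. We write $Pg=E[g(X)]$ and $\mathbb P_ng=n^{-1}\sum_ig(X_i)$. For jointly measurable functions $\Phi^{(j)}_\gamma(x)=\Phi^{(j)}(x,\gamma)$, $j=1,2$, the non-batched estimator is
$$\widehat D_n\doteq-\frac{\mathbb P_n\Phi^{(1)}_{\widehat q}}{\widehat f},\qquad \widehat f\doteq\mathbb P_n\Phi^{(2)}_{\widehat q}.\tag{1}$$
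Peng et al. (2017) consider two forms, which contain CMC and GLR respectively.

**M1** $\Phi^{(j)}(x,\gamma)=G_j(x,\gamma)$, where $|G_j(x,\gamma)-G_j(x,\gamma')|\le K(x)|\gamma-\gamma'|$.

**M2** $\Phi^{(j)}(x,\gamma)=\Psi_j(x)\mathbf 1\{h(x)\le\gamma\}$.

Our main theorem requires neither form. Define
$$W_\gamma\doteq\Phi^{(1)}_\gamma+D\Phi^{(2)}_\gamma,\qquad w(\gamma)\doteq PW_\gamma,\qquad I_\gamma(x)\doteq\mathbf 1\{h(x)\le\gamma\}-\alpha .$$
We impose the following conditions on an interval $U=[q-r_0,q+r_0]$.

**B1** For $\gamma\in U$, $P\Phi^{(1)}_\gamma=\partial_\theta F(\gamma)$ and $P\Phi^{(2)}_\gamma=f(\gamma)$. Both functions of $\gamma$ are differentiable at $q$, and $f_0>0$.

**B2** There are measurable functions $1\le J\le H$ with $PH^2<\infty$, such that $|W_\gamma|\le J$ and $|\Phi^{(2)}_\gamma|\le H$ for $\gamma\in U$.

We take $r_0$ so small that $f_0/2\le f\le2f_0$ and $\alpha/2\le F\le(1+\alpha)/2$ on $U$. Note that $w(q)=0$. Set
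$$v\doteq\alpha(1-\alpha),\quad m\doteq PW_qI_q,\quad b\doteq\frac{w'(q)}{f_0},\quad \kappa\doteq\frac mv-b,\quad \tau^2\doteq PW_q^2-\frac{m^2}v,$$
$$s^2\doteq P(W_q-bI_q)^2=\tau^2+v\kappa^2,\qquad\sigma\doteq s/f_0 .$$
Then $\sigma^2$ is the asymptotic variance in Theorem 1 of Peng et al. (2017). Our nondegeneracy condition excludes only the case in which $W_q$ is a.s. a multiple of $I_q$.

**B3** $\tau>0$.

To estimate $\sigma$, fix any $a>0$, put $d_n=a/\sqrt n$, and write $\nabla g_\gamma=(g_{\gamma+d_n}-g_{\gamma-d_n})/(2d_n)$. Define
$$\widehat W_\gamma\doteq\Phi^{(1)}_\gamma+\widehat D_n\Phi^{(2)}_\gamma,\quad \widehat b\doteq\frac{\mathbb P_n\nabla\widehat W_{\widehat q}}{\widehat f},\quad \widehat s^{\,2}\doteq\mathbb P_n\big(\widehat W_{\widehat q}-\widehat bI_{\widehat q}\big)^2,\quad\widehat\sigma_n\doteq\frac{\widehat s}{|\widehat f|}.\tag{2}$$
This only requires evaluating the functions in (1) at two more points. By convention, $\widehat D_n=0$ if $\widehat f=0$, and $\widehat\sigma_n=1$ if $\widehat f=0$ or $\widehat s=0$.

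Let $\mathcal N$ and $\phi$ be the standard normal distribution function and density. We study
$$T_n\doteq\frac{\sqrt n(\widehat D_n-D)}{\sigma},\qquad \Delta_n\doteq\sup_x|\Pr(T_n\le x)-\mathcal N(x)|,$$
together with $\widehat T_n$ and $\widehat\Delta_n$, which are defined with $\widehat\sigma_n$ in place of $\sigma$.

The bound has a global part and a local part. The global part is
$$L_n\doteq P\big[H^2\min(1,H/\sqrt n)\big],$$
which satisfies $n^{-1/2}\le L_n\to0$. For the local part, let
$$\omega_0(r)\doteq\max_{\gamma=q\pm r}\left\{\frac{|w(\gamma)-w'(q)(\gamma-q)|}r+P\big[J|W_\gamma-W_q|\big]\right\}+E\big[J(X);|Z-q|\le r\big],$$
$$\omega(t)\doteq\sup_{0<r\le r_0}\min(1,t/r)\,\omega_0(r).$$
Under B1 and B2, $\omega_0$ is bounded. The function $\omega$ is nondecreasing, dominates $\omega_0$, and satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. If $\omega_0(t)$ is $o(1)$ as $t\downarrow0$, or is $O(t^\beta)$ with $0<\beta\le1$, then the same is true of $\omega(t)$.

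**Theorem 1** *Under B1 and B2, $\widehat D_n\to D$ a.s. If B3 also holds, there is a constant $C$, independent of $n$, such that*
$$\Delta_n+\widehat\Delta_n\le C\varepsilon_n,\qquad\varepsilon_n\doteq L_n+\omega(n^{-1/2}).$$

**Remark.** For every $z>0$, the interval $\widehat D_n\pm z\widehat\sigma_n/\sqrt n$ therefore covers $D$ with probability within $2C\varepsilon_n$ of $2\mathcal N(z)-1$.

For explicit rates we add a smoothness condition.

**B4** $\partial_\theta F(\cdot)$ and $f(\cdot)$ have Lipschitz derivatives on $U$.

For form M2, define
$$\Psi\doteq\Psi_1+D\Psi_2,\qquad\nu(t)\doteq E\big[\Psi^2(X);|Z-q|\le t\big],$$
and take $J=1+|\Psi|$ and $H=J+|\Psi_2|$.

**Corollary 1** *Assume B1–B3. In (ii)–(iv), assume also B4 and let $p>2$.*

(i) *If $W_\gamma(X)\to W_q(X)$ in probability as $\gamma\to q$, then $\Delta_n+\widehat\Delta_n\to0$.*

(ii) *For form M1, if $G_1(X,q)$, $G_2(X,q)$ and $K(X)$ have finite $p$th moments, then $\Delta_n+\widehat\Delta_n=O(n^{-\min(p-2,\,1-1/p)/2})$.*

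(iii) *(CMC) In (ii), suppose that $G_1$, $G_2$ and $K$ depend on $X$ only through a random element $Y$, and that $G_2(X,\cdot)$ is the conditional density of $Z$ given $Y$. Then $\Delta_n+\widehat\Delta_n=O(n^{-\min(p-2,\,1)/2})$, which is $O(n^{-1/2})$ for $p=3$.*

(iv) *(GLR) For form M2, if $P|\Psi_j|^p<\infty$ for $j=1,2$, then $\Delta_n+\widehat\Delta_n=O(n^{-1/2+1/p})$. If moreover $p\ge3$ and $\nu(t)=O(t^\beta)$ with $0<\beta\le1$, then $\Delta_n+\widehat\Delta_n=O(n^{-\beta/2})$.*

Part (i) covers both M1 and M2. The next theorem shows that the condition on $\nu$ in (iv) is necessary.

**Theorem 2** *Consider form M2 with $P\Psi_j^2<\infty$ for $j=1,2$. Assume B1, B3, B4 and $b\ne0$. There are constants $c,C>0$ such that, for all large $n$,*
$$\min(\Delta_n,\widehat\Delta_n)\ge\big|\Pr(\widehat D_n\le D)-\tfrac12\big|\ge c\,\nu(n^{-1/2})-CL_n .\tag{3}$$
*If also $P|\Psi_j|^3<\infty$ for $j=1,2$, then for each $\beta\in(0,1]$,*
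$$\Delta_n=O(n^{-\beta/2})\iff\widehat\Delta_n=O(n^{-\beta/2})\iff\nu(t)=O(t^\beta)\ \text{ as }t\downarrow0 .$$

**Remark.** The derivative of the quantile sensitivity with respect to $\alpha$ is $-b/f_0$, so $b\neq0$ says that this slope is nonzero. The middle term of (3) involves no variance estimator, so no other Studentization can avoid the lower bound. The condition $\nu(t)=O(t)$ holds whenever $E[\Psi^2(X)\mid Z=z]$ is bounded near $q$.

## 3 ASYMPTOTIC ANALYSIS

We condition on the replication that produces $\widehat q$. This fixes the point at which the functions in (1) are evaluated, and it leaves two groups of independent observations.

Below, $c$, $C$ and the constants in $O(\cdot)$ may depend on the model, the envelopes, $\alpha$ and $a$. They do not depend on $n$, $x$ or the sample. Since $\varepsilon_n\ge n^{-1/2}$, we may assume that $n$ is large.

### 3.1 Order Statistics and Normal Approximation

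We first record three known inequalities.

**Lemma 1** *Let $g_i$ be centered functions of independent random elements $Y_i$, with $\sum_iEg_i^2=1$.*

(i) (Chen and Shao 2001) *$\sup_z|\Pr(\sum_ig_i\le z)-\mathcal N(z)|\le4.1\sum_iE[g_i^2\min(1,|g_i|)]$.*

(ii) (Chen and Shao 2007, inequality (2.9) with $p=3$) *Let $Q$ be a function of all the $Y_j$, and let $Q_i$ be a function of $(Y_j)_{j\ne i}$. For an absolute constant $C$ and all $z$,*
$$\Big|\Pr\Big(\sum_ig_i+Q\le z\Big)-\mathcal N(z)\Big|\le\Pr\Big(|Q|>\frac{1+|z|}3\Big)+\frac{C}{(1+|z|)^3}\Big(\|Q\|_2+\sum_i\|g_i\|_2\|Q-Q_i\|_2+\sum_iE|g_i|^3\Big).$$

(iii) (Reiss 1974, for uniform observations) *The variable $B\doteq\sqrt n(\alpha-F(\widehat q))$ satisfies $\sup_y|\Pr(B\le y\sqrt v)-\mathcal N(y)|\le C/\sqrt n$.*

Put $A\doteq1+|B|$. Let $X_*$ be the a.s. unique observation with $h(X_*)=\widehat q$. A subscript $*$ on $\Pr$, $E$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning on $X_*$. In conditional calculations we write $\gamma=\widehat q$ and $u=F(\gamma)$.

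**Lemma 2** (i) *The law of $X_*$ is $\pi_n(F(h(x)))P(dx)$, where $\pi_n$ is the $\mathrm{Beta}(k,n-k+1)$ density. Given $X_*$, the other observations are distributed, up to order, as independent variables, of which $k-1$ have law $P(\cdot\mid Z\le\gamma)$ and $n-k$ have law $P(\cdot\mid Z>\gamma)$.*

(ii) *For $0<t<1$, $\pi_n(t)\le C\sqrt n\,e^{-n(t-\alpha)^2}$. Hence every moment of $A$ is bounded in $n$, and $\Pr(\widehat q\notin U)\le Ce^{-cn}$.*

(iii) *If $\gamma\in U$, both conditional laws in (i) are at most $CP$. For integrable $g$, which may depend on $\gamma$,*
$$E_*\mathbb P_ng=Pg+\frac B{\sqrt n}\,\frac{\operatorname{Cov}_P(g,I_\gamma)}{u(1-u)}+O\Big(\frac{P|g|+|g(X_*)|}n\Big).\tag{4}$$

*Proof.* There are $n\binom{n-1}{k-1}$ ways to choose the index of $X_*$ and the indices below it. For each choice, given $X_*=x$, the constraints on the other observations form a product event of probability $u^{k-1}(1-u)^{n-k}$. Fubini's theorem gives (i).

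Let $t_0=(k-1)/(n-1)=\alpha+O(1/n)$. Stirling's formula gives $\pi_n(t_0)\le C\sqrt n$. Pinsker's inequality for Bernoulli laws gives $\pi_n(t)/\pi_n(t_0)\le e^{-2(n-1)(t-t_0)^2}$. Since $F(\widehat q)$ has density $\pi_n$, (ii) follows.

In (iii), $u$ is bounded away from 0 and 1, and
$$E_*\mathbb P_ng=\frac{k-1}{nu}E[g(X);Z\le\gamma]+\frac{n-k}{n(1-u)}E[g(X);Z>\gamma]+\frac{g(X_*)}n .$$
Substituting $k=\alpha n+O(1)$ and $\alpha=u+B/\sqrt n$ gives (4). □

The variance estimator can fluctuate at order $n^{-1/4}$. The next lemma shows that such a fluctuation contributes only its square to the error, provided it is nearly uncorrelated with the leading sum.

**Lemma 3** *Let $(\xi_i,\eta_i)\in\mathbb R\times\mathbb R^d$ be independent and centered. Put $S^0=\sum_i\xi_i$ and $V=\sum_i\eta_i$, and let $\ell\in\mathbb R^d$. Suppose that $\operatorname{Var}S^0=1$, $|\eta_i|\le C_0$, $|\ell|\le C_0$, $0<\delta\le1$, and*
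$$\sum_iE|\xi_i|^3+E|V|^2+|\operatorname{Cov}(S^0,\ell\cdot V)|\le C_0\delta .$$
*Then, for $t\ge1$, $|a_1|,|a_2|\le t$ and $y\in\mathbb R$,*
$$\big|\Pr(S^0+a_1\ell\cdot V+a_2|V|^2\le y)-\mathcal N(y)\big|\le C\delta\Big(1+\frac t{1+|y|}\Big)^3,$$
*where $C$ depends only on $C_0$.*

*Proof.* Let $c$ be a small constant depending on $C_0$, and suppose first that $t^2\delta>c$. The claim is then trivial for $|y|\le1$. For $|y|>1$, the inequalities of Chebyshev and Markov bound the left side by $C(y^{-2}+t^2\delta y^{-2}+t\delta/|y|)$. This suffices because $1<t^2\delta/c$.

Now let $t^2\delta\le c$. The statistic equals $\sum_ig_i+Q+a_2E|V|^2$, where
$$g_i=\xi_i+a_1\ell\cdot\eta_i+a_2(|\eta_i|^2-E|\eta_i|^2),\qquad Q=a_2\sum_{i\ne j}\eta_i\cdot\eta_j .$$
Since the $\eta_i$ are bounded, $\sum_iE|\eta_i|^r\le C\delta$ for $2\le r\le6$. Also $|\xi_i||\eta_i|^2\le|\xi_i|^3+|\eta_i|^3$. With $\rho^2=\sum_iEg_i^2$ and $c$ small, it follows that
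$$|\rho^2-1|\le Ct^2\delta\le\tfrac12,\qquad\sum_iE|g_i|^3\le Ct^3\delta .$$

The variables $\eta_i\cdot\eta_j$, $i<j$, are orthogonal, so $\|Q\|_2\le Ct\delta$. Let $Q_i$ be $Q$ with the terms containing $\eta_i$ removed. Then $\|Q-Q_i\|_2\le2t\|\eta_i\|_2\|V\|_2$, and the Cauchy–Schwarz inequality gives $\sum_i\|g_i\|_2\|Q-Q_i\|_2\le Ct\delta$.

Apply Lemma 1(ii) to $g_i/\rho$ and $Q/\rho$ at $z=(y-a_2E|V|^2)/\rho$. Since $1+|z|$ is comparable to $1+|y|$, the error is at most
$$Ct^2\delta^2(1+|y|)^{-2}+Ct^3\delta(1+|y|)^{-3}.$$
Finally, $|z-y|\le Ct^2\delta(1+|y|)$, and every point between $y$ and $z$ has absolute value at least $|y|/2-C$. Hence $|\mathcal N(z)-\mathcal N(y)|\le Ct^2\delta(1+|y|)^{-2}$. □

### 3.2 Main Results

Let $\chi=\mathbf 1\{H\le\sqrt n\}$, and write $\bar g=g\chi$. The definition of $L_n$ gives
$$PH^2(1-\chi)\le L_n,\quad PH(1-\chi)\le\frac{L_n}{\sqrt n},\quad PH^3\chi\le\sqrt nL_n,\quad PH^4\chi\le nL_n .\tag{5}$$
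Replacing $\Phi^{(j)}$ by $\bar\Phi^{(j)}$ in (1) and (2) changes the statistics with probability at most $nP(1-\chi)\le L_n$. We make this replacement in Lemmas 4 and 5 and in the proof of the bound in Theorem 1. The population quantities $D,w,b,s,\dots$ are unchanged.

The conditional error will be measured by
$$\delta\doteq A^2\varepsilon_n+J(X_*)/\sqrt n,$$
which is a function of $X_*$. By Lemma 2 and the bounds on $f$,
$$\begin{aligned}n^{-1/2}E[A^3J(X_*);\widehat q\in U]&\le CE\big[J(X)e^{-cn(Z-q)^2};Z\in U\big]\\&\le C\sum_{j\ge0}e^{-cj^2}\omega\Big(\frac{j+1}{\sqrt n}\Big)\le C\omega(n^{-1/2}).\end{aligned}$$
Using Markov's inequality, we conclude that for any fixed $c_0>0$,
$$E[A^3\delta;\widehat q\in U]\le C\varepsilon_n,\qquad\Pr(\delta>c_0)\le C\varepsilon_n .\tag{6}$$

Put $S=\sqrt n\,\mathbb P_n\bar W_\gamma$ and $\tau_*^2=\operatorname{Var}_*S$. Define $M\in\mathbb R^7$ by $M_j=\mathbb P_ne_j$, where
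$$(e_1,\dots,e_7)=\big(\bar W_\gamma^2,\ \bar W_\gamma I_\gamma,\ \nabla\bar W_\gamma,\ \bar\Phi^{(2)}_\gamma,\ n^{1/4}\bar W_\gamma,\ n^{-1/4}\nabla\bar\Phi^{(2)}_\gamma,\ H^2\chi\big),$$
and let $V=M-E_*M$.

**Lemma 4** *Assume B1 and B2. On $\{\delta\le1\}$, for large $n$, we have $\gamma\in U$ and:*

(i) *$E_*S=\kappa B+O(\delta)$ and $\tau_*^2=\tau^2+O(\delta)$.*

(ii) *$E_*(M_1,\dots,M_4)=(PW_q^2,m,w'(q),f_0)+O(\delta)$. Moreover, $(E_*M_5)^2+(E_*M_6)^2\le C\delta$ and $E_*M_7\le C$.*

(iii) *Conditionally, $V$ is a sum of independent centered vectors bounded by $C$, with $E_*|V|^2\le C\delta$ and $|\operatorname{Cov}_*(S,V_j)|\le C\delta$ for $j\le4$.*

*Proof.* Since $A^2/\sqrt n\le\delta\le1$, we have $|u-\alpha|\le n^{-1/4}$. Thus each $\gamma'\in\{\gamma,\gamma\pm d_n\}$ lies in $U$ and satisfies $|\gamma'-q|\le CA/\sqrt n$. The properties of $\omega$ give
$$P\big[J|W_{\gamma'}-W_q|\big]+P\big[J|I_\gamma-I_q|\big]\le CA\varepsilon_n,\qquad w(\gamma')=w'(q)(\gamma'-q)+O(\delta/\sqrt n).\tag{7}$$
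By B1, $|f(z)-f_0|\le C|z-q|$ on $U$. Therefore
$$\sqrt n(\gamma-q)=-B/f_0+O(A^2/\sqrt n).\tag{8}$$

(i) From (5), (7) and (8),
$$\sqrt nP\bar W_\gamma=-bB+O(\delta),\qquad\frac{\operatorname{Cov}_P(\bar W_\gamma,I_\gamma)}{u(1-u)}=\frac mv+O(A\varepsilon_n).$$
Formula (4) now gives $E_*S$.

For the variance, use $|W_\gamma^2-W_q^2|\le2J|W_\gamma-W_q|$. By (4), (5) and (7), the conditional second moments of $\bar W_\gamma$ at the $n-1$ remaining observations sum to $n(PW_q^2+O(\delta))$. The conditional means are $m/\alpha+O(\delta)$ in the lower group and $-m/(1-\alpha)+O(\delta)$ in the upper group. Hence
$$\tau_*^2=PW_q^2-\frac{m^2}\alpha-\frac{m^2}{1-\alpha}+O(\delta)=\tau^2+O(\delta).$$

(ii) For $j\le4$, (5), (7) and B1 show that $Pe_j$ is within $O(\delta)$ of the stated value. We have $P|e_j|\le C$ for $j=1,2,4$, and $P|e_3|\le C\sqrt nA\varepsilon_n$. The covariance term in (4) is therefore $O(\delta)$. The remainder in (4) is also $O(\delta)$, because $|e_j|\le C\sqrt nJ$ for $j\le4$.

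Next, $P\nabla\Phi^{(2)}_\gamma=O(A)$ by B1, and $|\nabla\bar\Phi^{(2)}_\gamma|\le C\sqrt nH\chi$. So (4) and (5) give $E_*M_6=O(An^{-1/4})$. The same bound holds for $E_*M_5$ by (i). The bound on $E_*M_7$ follows from Lemma 2(iii) and $e_7\le n$.

(iii) All the functions satisfy $|e_j|\le Cn$, so the summands of $V$ are bounded. By Lemma 2 and $J\ge1$,
$$\operatorname{Var}_*M_j\le Cn^{-1}Pe_j^2,\qquad|\operatorname{Cov}_*(S,M_j)|\le Cn^{-1/2}P[J|e_j|].$$
For $j=3$, both right sides are at most $CP[J|W_{\gamma+d_n}-W_{\gamma-d_n}|]$, which is $O(\delta)$ by (7). For $j=1,2,4,7$, we have $|e_j|\le H^2\chi$, so both are $O(L_n)$ by (5). For $j=5,6$, we have $|e_j|\le Cn^{1/4}H$, so the variance is $O(n^{-1/2})$. □

**Lemma 5** *Assume B1–B3, and let $T$ be either $T_n$ or $\widehat T_n$. There are constants $c_0,c_1,C_1>0$ and a fixed vector $\ell$, supported on the first four coordinates, with the following property. On $\{\delta\le c_0,\ |V|\le c_1\}$,*
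$$T=-S/R,\qquad R>0,\qquad|R-s-\ell\cdot V|\le C_1(\delta+|V|^2).$$

*Proof.* For small $c_0$ and $c_1$, Lemma 4(ii) gives $\widehat f=M_4\ge f_0/2$ and $M_7\le C$. By (1),
$$\widehat D_n-D=-\frac S{\sqrt nM_4}=-\frac{n^{-1/4}M_5}{M_4}.$$
For $T_n$ we have $R=sM_4/f_0$, and the claim follows from Lemma 4(ii).

For $\widehat T_n$ we have $R=\widehat s$. Define $\tilde s\geq 0$ by
$$\tilde s^2=\mathbb P_n\Big(\bar W_\gamma-\frac{M_3}{M_4}I_\gamma\Big)^2=M_1-\frac{2M_2M_3}{M_4}+\frac{M_3^2}{M_4^2}\big(v+O(1/n)\big).$$
Apart from the $O(1/n)$ term, $\tilde s$ is a smooth function of $(M_1,\dots,M_4)$ near $(PW_q^2,m,w'(q),f_0)$, where its value is $s>0$. Let $\ell$ be its gradient at that point. Taylor's formula and Lemma 4(ii) give $\tilde s=s+\ell\cdot V+O(\delta+|V|^2)$.

It remains to compare $\widehat s$ with $\tilde s$. We have
$$\widehat W_\gamma=\bar W_\gamma+(\widehat D_n-D)\bar\Phi^{(2)}_\gamma,\qquad\widehat b=\frac{M_3+(\widehat D_n-D)n^{1/4}M_6}{M_4}.$$
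The triangle inequality in $L_2(\mathbb P_n)$ and Lemma 4(ii) give
$$|\widehat s-\tilde s|\le C|\widehat D_n-D|(1+n^{1/4}|M_6|)\le C(n^{-1/2}+M_5^2+M_6^2)\le C(\delta+|V|^2).$$
Decreasing $c_0$ and $c_1$ if necessary ensures $R\ge s/2$. □

*Proof of* **Theorem 1**. Let $T$ be either statistic, and fix $x\in\mathbb R$. We work on $\{\delta\le c_0\}$, with $c_0\le1$ so small that $\tau/2\le\tau_*\le2\tau$ and $C_1c_0\le s/2$.

Put $S^0=-(S-E_*S)/\tau_*$. By (5), the conditional absolute third moments of its summands total at most $CL_n$. Together with Lemma 4(iii), this shows that $(S^0,V,\ell)$ conditionally satisfies the hypotheses of Lemma 3. Also $\Pr_*(|V|>c_1)\le C\delta$.

Define
$$y_\pm=\frac{xs+E_*S\pm C_1|x|\delta}{\tau_*},\qquad\mathcal E_\pm=\Big\{S^0-\frac x{\tau_*}\ell\cdot V\mp\frac{C_1|x|}{\tau_*}|V|^2\le y_\pm\Big\}.$$
By Lemma 5, within $\{|V|\le c_1\}$ the event $\{T\le x\}$ contains $\mathcal E_-$ and is contained in $\mathcal E_+$.

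Since $|E_*S|\le CA$ and $C_1\delta\le s/2$, we have $1+|x|\le CA(1+|y_\pm|)$. Lemma 3 with $t=C(1+|x|)$ therefore gives
$$|{\Pr}_*(\mathcal E_\pm)-\mathcal N(y_\pm)|\le CA^3\delta .$$
Let $y_0=(xs+\kappa B)/\tau$. By Lemma 4(i) and $|x|\le C(|y_0|+A)$, we have $y_\pm=y_0(1+O(\delta))+O(A\delta)$. For small $c_0$ this implies $|\mathcal N(y_\pm)-\mathcal N(y_0)|\le CA\delta$. Hence
$$|{\Pr}_*(T\le x)-\mathcal N(y_0)|\le CA^3\delta\quad\text{on }\{\delta\le c_0\}.$$
Taking expectations and using (6), we obtain, uniformly in $x$,
$$\Pr(T\le x)=E\,\mathcal N\Big(\frac{xs+\kappa B}\tau\Big)+O(\varepsilon_n).$$
The integrand is monotone in $B$ and takes values in $[0,1]$. By Lemma 1(iii) and integration by parts, replacing $B$ with a $N(0,v)$ variable costs $O(n^{-1/2})$. The expectation then equals $\mathcal N(x)$, because $s^2=\tau^2+v\kappa^2$. Undoing the truncation costs at most $L_n$, and the bound is proved.

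We turn to consistency. Since $PH^2<\infty$, the Borel–Cantelli lemma shows that a.s. $\max_{i\le n}H(X_i)\le\sqrt n$ for all large $n$. Thus the truncation eventually has no effect. On $\{\widehat q\in U\}$, Bernstein's inequality gives, for each $\epsilon>0$,
$${\Pr}_*\big(|\mathbb P_n\bar\Phi^{(j)}_\gamma-E_*\mathbb P_n\bar\Phi^{(j)}_\gamma|>\epsilon\big)\le2e^{-c_\epsilon\sqrt n},$$
which is summable in $n$. By (4) and (5), $E_*\mathbb P_n\bar\Phi^{(j)}_\gamma=P\Phi^{(j)}_\gamma+O(|u-\alpha|+n^{-1/2})$. Since $\widehat q\to q$ a.s., B1 shows that the two averages in (1) converge a.s. to $\partial_\theta F(q)$ and $f_0$. □

*Proof of* **Corollary 1**. In (i), B1 and dominated convergence give $\omega_0(r)\to0$.

In the other parts, B4 makes the first term of $\omega_0(r)$ of order $r$. The envelopes used below have finite $p$th moments, so $L_n=O(n^{-\min(p-2,1)/2})$.

For M1, take
$$J=H=1+(1+|D|)\big(|G_1(\cdot,q)|+|G_2(\cdot,q)|+r_0K\big).$$
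The second term of $\omega_0(r)$ is at most $CrP[JK]$. The third is $O(r^{1-1/p})$ by Hölder's inequality, which proves (ii). In (iii), $J(X)$ is a function of $Y$, so the third term equals
$$E\Big[J(X)\int_{q-r}^{q+r}G_2(X,z)\,dz\Big]\le2rPH^2 .$$

For M2, the second and third terms are each at most $E[J^2(X);|Z-q|\le r]$. Thus $\omega_0(r)\le C(r+\nu(r))$. Hölder's inequality gives $\nu(r)=O(r^{1-2/p})$, and both assertions of (iv) follow. □

*Proof of* **Theorem 2**. The first inequality in (3) follows by taking $x=0$. For the second we use the untruncated estimator.

For form M2 we have $m=(1-\alpha)PW_q=0$. Hence
$$\zeta(z)\doteq\big(E[\Psi^2(X);Z\le z]\big)^{1/2}$$
is continuous and nondecreasing, with $\zeta(q)=\tau$. Let $\mathcal G=\{|B|\le n^{1/4}\}$, whose complement has probability $O(n^{-1/2})$. On $\mathcal G$, for large $n$, we have $\gamma\in U$ and $\tau/2\le\zeta(\gamma)\le2\tau$, and (8) holds.

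On $\mathcal G\cap\{H(X_*)\le\sqrt n\}$, Lemma 2 gives $E_*\widehat f=f_0+O(n^{-1/4})$ and $\operatorname{Var}_*\widehat f\le C/n$. Thus $\Pr(\widehat f\le0)\le CL_n$. When $\widehat f>0$,
$$\widehat D_n\le D\iff S'+\Psi(X_*)/\sqrt n\ge0,$$
where $\sqrt nS'$ is the sum of $\Psi$ over the $k-1$ observations below $\widehat q$.

The conditional law of $S'$ depends only on $\gamma$. By B4 and (8), its mean and variance on $\mathcal G$ are
$$\mu=\frac{(k-1)w(\gamma)}{\sqrt n\,u}=-bB+O\Big(\frac{A^2}{\sqrt n}\Big),\qquad\rho^2=\frac{k-1}n\Big(\frac{\zeta^2(\gamma)}u-\frac{w^2(\gamma)}{u^2}\Big)=\zeta^2(\gamma)+O\Big(\frac A{\sqrt n}\Big).$$
Its standardized summands are bounded by $CH(X_i)/\sqrt n$. Lemma 1(i) and Taylor's formula therefore give, on $\mathcal G$,
$${\Pr}_*\Big(S'+\frac{\Psi(X_*)}{\sqrt n}\ge0\Big)=\mathcal N\Big(\frac{-bB}{\zeta(\gamma)}\Big)+\frac{\psi_n(\gamma)\Psi(X_*)}{\sqrt n}+O\Big(L_n+\frac{A^2}{\sqrt n}+\frac{\Psi^2(X_*)}n\Big).$$
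Here $\psi_n(\gamma)=\phi(\mu/\rho)/\rho$ is uniformly bounded. We set it to zero at the values of $\gamma$ excluded by $\mathcal G$.

By Lemma 2, $E\Psi^2(X_*)\le C\sqrt n$. Also, $w(z)=E[\Psi(X);Z\le z]$ has a bounded derivative on $U$, and $f\ge f_0/2$ there. So
$$\big|E[\psi_n(\widehat q)\Psi(X_*)]\big|=\Big|\int_U\psi_n(z)\pi_n(F(z))w'(z)\,dz\Big|\le C .$$
Finally, Lemma 1(iii) gives $E\,\mathcal N(-bB/\tau)=\frac12+O(n^{-1/2})$. Combining these estimates,
$$\tfrac12-\Pr(\widehat D_n\le D)=E[\Lambda;\mathcal G]+O(L_n),\qquad\Lambda\doteq\mathcal N\Big(\frac{-bB}\tau\Big)-\mathcal N\Big(\frac{-bB}{\zeta(\widehat q)}\Big).\tag{9}$$

There is no cancellation in $E[\Lambda;\mathcal G]$. If $\widehat q>q$, then $B<0$ and $\zeta(\widehat q)\ge\tau$. If $\widehat q<q$, then $B>0$ and $\zeta(\widehat q)\le\tau$. In both cases $b\Lambda\ge0$.

By (8) and Lemma 1(iii), the two events $\{1\le\pm\sqrt n(\widehat q-q)\le2\}$ have probabilities bounded away from zero. On each of them $f_0/2\le|B|\le4f_0$. Since $b\ne0$, the mean value theorem gives, on these events,
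$$|\Lambda|\ge c|\zeta^2(\widehat q)-\tau^2|\ge c|\zeta^2(q\pm n^{-1/2})-\tau^2|.$$
The two absolute differences on the right add up to $\nu(n^{-1/2})$. Together with (9), this proves (3).

Under third moments, $L_n=O(n^{-1/2})$. If either $\Delta_n$ or $\widehat\Delta_n$ is $O(n^{-\beta/2})$, then (3) gives $\nu(n^{-1/2})=O(n^{-\beta/2})$. Monotonicity of $\nu$ then gives $\nu(t)=O(t^\beta)$. The converse is Corollary 1(iv). □

## 4 EXAMPLES

**The linear Gaussian model.** Peng et al. (2017) run their experiments on $Z=\xi+\theta Y$, with $\xi$ and $Y$ independent standard normal variables. CMC uses $G_2=\phi(\gamma-\theta Y)$ and $G_1=-YG_2$. For GLR we may take $\Psi_1=\xi Y$ and $\Psi_2=-\xi$.

In both cases all moments are finite, and B1 and B4 hold. Since $W_q$ is not a two-valued variable, B3 holds too. For GLR, $E[\Psi^2\mid Z=z]$ is a polynomial, so $\nu(t)=O(t)$. By Corollary 1, the intervals based on (2) have coverage error $O(n^{-1/2})$ for both estimators, at every fixed $\alpha$ and $\theta$.

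**The order $n^{-1/2}$ cannot be improved.** In the same model, let $Y$ be uniform on $\{-1,1\}$ and take $\theta=0$. Corollary 1(iii) applies with $p=3$. Here $D=0$, and the CMC estimator is the sample mean of the $Y_i$. For even $n$, both $T_n$ and $\widehat T_n$ have an atom at zero of mass at least $c/\sqrt n$. Hence $\min(\Delta_n,\widehat\Delta_n)\ge c/(2\sqrt n)$ for these $n$.

**The GLR exponent $1/2-1/p$ cannot be improved.** Fix $p>2$, and choose $\beta$ with $1-2/p<\beta<\min(1,p-2)$. Let $X=(Z,Y)$ have density
$$e^{-\theta}\phi(ze^{-\theta})\,\phi\big(y-\theta|z|^{(\beta-1)/2}\big),\qquad z\ne0 .$$
Take $\theta=0$ and $\alpha=1/2$. The weights are the derivatives of the log density with respect to $\theta$ and $z$:
$$\Psi_1=z^2-1+|z|^{(\beta-1)/2}y,\qquad\Psi_2=-z .$$
They have finite $p$th moments, because $p(1-\beta)/2<1$.

Direct integration gives $P\Phi^{(1)}_\gamma=-\gamma\phi(\gamma)=\partial_\theta F(\gamma)$ and $P\Phi^{(2)}_\gamma=\phi(\gamma)$. Thus B1–B4 hold, with $q=D=0$ and $b=-1$. Moreover,
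$$\nu(t)=\int_{-t}^t\big((z^2-1)^2+|z|^{\beta-1}\big)\phi(z)\,dz\asymp t^\beta,\qquad L_n=o(n^{-\beta/2}).$$
Since $\omega_0(r)\le C(r+\nu(r))$, Theorems 1 and 2 give
$$\Delta_n\asymp\widehat\Delta_n\asymp n^{-\beta/2}.$$
As $\beta$ can be arbitrarily close to $1-2/p$, the exponent in Corollary 1(iv) is best possible. In particular, with third moments and a Gaussian output, the exponent can be arbitrarily close to $1/6$.

## 5 CONCLUSION

Conditioning on the replication at the sample quantile turns the CLT for nondegenerate CMC and GLR estimators into a quantitative bound, which also holds with an easily computed variance estimator. For smooth output distributions, third moments give CMC the classical rate. With third moments and a nonzero slope, GLR has that rate exactly when the second moment of its combined weight within distance $t$ of the quantile is $O(t)$. The constants depend on the model, and we have not treated the degenerate case $\tau=0$.
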